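# ON THE UNIFORM GLOBAL CONVERGENCE OF STEFFENSEN'S METHOD FOR A CLASS OF BOUNDARY VALUE PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We apply Steffensen's method, with auxiliary point $x+\lambda F(x)$, to the standard difference equations for $\Delta w=f(w)$ on the unit cube with zero boundary values. Here $f$ is $C^1$, positive, nondecreasing, convex and superlinear, and the mesh width satisfies $hf'(0)\le1$. We prove that, in exact arithmetic, every accuracy is reached within a number of iterations independent of the starting point if and only if $0<\lambda\le\lambda^\star$, where $\lambda^\star$ is the smallest diagonal entry of the discrete Green matrix. Newton's method never has this property on these problems. In one dimension $\lambda^\star=1-h$, so the classical choice $\lambda=1$ just fails. For $f(w)=e^w$ and a fixed mesh, the worst iteration count over starting points of maximum norm at most $R$ is bounded in the above range, is $R+O(1)$ for Newton's method, and is doubly exponential in $R$ for every other real $\lambda$.

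**MSC 2020.** 65H10, 65J15, 65L10, 65N22.

**Key words.** Steffensen's method, Newton's method, global convergence, divided difference, discrete maximum principle, Green matrix.

## 1. INTRODUCTION

This study deals with the iterative solution of the system

$$F(x)=0,\qquad F(x)_i:=-(Lx)_i-h^2f(x_i)\quad(i\in\Omega).\tag{1}$$

Here $d\ge1$ and $k\ge2$ are integers, $h=1/k$, and $\Omega=\{1,\dots,k-1\}^d$. The space $\mathcal X=\mathbb R^\Omega$ carries the maximum norm and the componentwise order. We set

$$(Lx)_i=\sum_{j\sim i}(x_i-x_j),$$

where $j$ runs over the $q=2d$ neighbours of $i$ in $\mathbb Z^d$, and $x_j=0$ for $j\notin\Omega$.

System (1) is the usual discretization of $\Delta w=f(w)$ on $(0,1)^d$ with zero boundary values, a model for steady states of diffusion with absorption. Throughout we assume that

$$f\in C^1(\mathbb R)\text{ is positive, nondecreasing and convex},\qquad\lim_{t\to\infty}f(t)/t=\infty.\tag{2}$$

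Then $-F$ is the gradient of a strongly convex function, so (1) has exactly one solution $x^\star$.

Steffensen's method (SM) with parameter $\lambda\in\mathbb R$ is the iteration

$$x^{n+1}=S(x^n),\qquad S(x)=x-[x,g(x);F]^{-1}F(x),\qquad g(x)=x+\lambda F(x).\tag{3}$$

With $\varphi=h^2f$, the divided difference is

$$[x,z;F]=-L-\operatorname{diag}\big([x_i,z_i;\varphi]\big),$$

where $[s,t;\varphi]=(\varphi(t)-\varphi(s))/(t-s)$ and $[t,t;\varphi]=\varphi'(t)$. For $\lambda=0$ we obtain Newton's method (NM). The classical method, which uses the matrix of [2, Remark 2.4(e)], corresponds to $\lambda=1$.

Argyros and Hilout [2] gave a semilocal analysis of (SM). They also tested it on (1) with $d=1$, $k=12$ and $f(t)=e^t$, from a starting point near $x^\star$. In two iterations (SM) produced somewhat smaller residuals than (NM). This suggests a question: *how many iterations can (SM) save over (NM) on this problem, and for which $\lambda$?*

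Semilocal theorems such as those in [1], [2], [4] require a small initial residual. In that setting the set of admissible starting points is regarded as a weakness of (SM), and a predictor is introduced in [4] to recover the starting points of (NM). Other modifications address its dependence on scaling [3] and its instability [11]. Closest to our setting are the monotonicity results for Steffensen-type methods [5], [10], and the global convergence theorem for (NM) on convex systems [7, Section 13.3]. We know of no earlier iteration bound for the unmodified method (3) on such systems that is independent of the starting point.

We show that the saving is unbounded, and that it is governed by the number

$$\lambda^\star=\min_{i\in\Omega}G_{ii},\qquad G=L^{-1}.\tag{4}$$

Under (2) and $hf'(0)\le1$, the iterates of (SM) converge to $x^\star$ *uniformly on the whole space* exactly when $0<\lambda\le\lambda^\star$. The threshold does not depend on $f$. For $d=1$ we have $G_{ii}=i(k-i)/k$, so $\lambda^\star=1-h$.

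The comparison principle and the chord inequalities used below are standard tools of monotone iteration theory [7]. The idea that superlinear absorption gives upper bounds independent of the data goes back, for the differential equation, to Keller [6] and Osserman [8].

Section 2 contains the convergence analysis. In Section 3 we take $f(t)=e^t$, estimate the worst iteration count for every $\lambda$, and return to the example of [2].

## 2. GLOBAL CONVERGENCE ANALYSIS OF (SM)

We write $N=|\Omega|$ and $t^\pm=\max\{\pm t,0\}$. The vector of ones is $\mathbf 1$, and the coordinate vectors are $\mathbf e_i$. A scalar in a vector inequality stands for a constant vector.

**DEFINITION 2.1.** For $x\in\mathcal X$, put $z=g(x)$, $y=S(x)$, and

$$\sigma_i=[x_i,z_i;\varphi],\qquad\tau_i=[x_i,x_i^\star;\varphi],\qquad\ell_i(t)=\varphi(x_i)+\sigma_i(t-x_i),\qquad A=L+\operatorname{diag}\sigma.$$

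A superscript $n$ indicates that these objects are formed at $x^n$.

A step of (SM) reads $(Ly)_i+\ell_i(y_i)=0$ for $i\in\Omega$. Hence

$$A(y-x)=F(x),\qquad Ay=-\ell(0),\qquad A(y-x^\star)=\operatorname{diag}(\sigma-\tau)(x-x^\star),\tag{5}$$

$$F(y)_i=\ell_i(y_i)-\varphi(y_i)=\big(\sigma_i-[x_i,y_i;\varphi]\big)(y_i-x_i).\tag{6}$$

We use the following elementary facts throughout.

(i) The slope $[s,t;\varphi]$ is nonnegative, continuous, and nondecreasing in both arguments. We have $\ell_i(t)\le\varphi(t)$ unless $t$ lies strictly between $x_i$ and $z_i$. For $\lambda>0$, the inequality $\ell_i(z_i)=\varphi(z_i)>0$ gives

$$\sigma_iF(x)_i^-\le\varphi(x_i)/\lambda.\tag{7}$$

(ii) The matrices $L$, $A$ and their principal submatrices are nonsingular M-matrices, so their inverses are entrywise nonnegative, and $0\le A^{-1}\le G$ (see [7], [9]). Thus $S$ is defined and continuous on $\mathcal X$. Moreover,

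$$(Lb)_i+\ell_i(b_i)\ge0\ \text{ for all }i\in\Omega\quad\Longrightarrow\quad S(x)\le b,\tag{8}$$

and the same holds with both inequalities reversed.

(iii) We have $0\le L\mathbf 1\le q$ and $0<h^2G\mathbf 1\le1/8$. The last bound holds because $b_i=i_1(k-i_1)/2$ satisfies $Lb\ge1$.

(iv) We have $1/q\le\lambda^\star\le1/(q-1)\le1$. Indeed, $1=(LG\mathbf e_i)_i\le qG_{ii}$. For the upper bound, let $c=(1,\dots,1)$, $b_c=1$, and $b_i=1/d$ elsewhere in $\Omega$. Then $Lb\ge(q-1)\mathbf e_c$, so $1\ge(q-1)G_{cc}$.

We need several lemmas. The first provides invariant order intervals.

**LEMMA 2.2.** *Let $M\ge0$ and $x\le M$.*

(a) *If $x\ge-b$ and $Lb\ge\varphi(M)$, then $-b\le S^n(x)\le M$ for all $n$. In particular, $-\|x\|-f(M)/8\le S^n(x)\le M$.*

(b) *If $\theta>0$, and $\theta\sigma_i\le\varphi(0)$ whenever $x_i>M-\theta$, then $S(x)\le(M-\theta)^+$.*

(c) *If $0\le\lambda\le1$ and $T>0$, there is an $m$ such that $S^m$ maps $\{x\le T\}$ into $\{x\le0\}$.*

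*Proof.* (a) We have $\ell_i(M)>0$ and $\ell_i(-b_i)\le\varphi(x_i)\le\varphi(M)$, so (8) applies in both directions. For the last assertion, take $b=\|x\|\mathbf 1+\varphi(M)G\mathbf 1$.

(b) Put $M'=(M-\theta)^+$. If $x_i\le M'$, then $\ell_i(M')>0$. Otherwise $\ell_i(M')\ge\varphi(0)-\theta\sigma_i\ge0$. Now use (8).

(c) If $M\le T$ and $x_i>M-1$, then $F(x)_i\le q$, so $\sigma_i\le\varphi'(T+q)$. Apply (b) repeatedly, with a fixed $\theta\in(0,1]$ such that $\theta\varphi'(T+q)\le\varphi(0)$. $\square$

Put $\eta(t)=t/\varphi(t)$. The function $t\varphi'(t)-\varphi(t)$ is nondecreasing for $t>0$, and by (2) it is eventually positive. Hence $\eta$ eventually decreases to $0$. For each $\lambda>0$ we can therefore choose $T>0$ such that

$$\eta\text{ is nonincreasing on }[T,\infty),\qquad\sum_{m=0}^{N-1}\eta(2^mT)\le\frac\lambda6.\tag{9}$$

The next lemma shows that two steps remove all large positive components.

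**LEMMA 2.3.** *Let $0<\lambda\le1/(q-1)$, and let $T$ satisfy* (9). *Then $S^2(x)\le T$ for every $x\in\mathcal X$.*

*Proof.* Define

$$W=\{i\in\Omega:x_i>T\},\qquad V=\{i\in W:x_j>x_i\text{ for all }j\sim i\}.$$

For $i\in W$, let $m_i\le N-1$ be the number of components of $x$ larger than $x_i$, and put

$$a_i=\frac\lambda3-2\sum_{m=0}^{m_i}\eta(2^mx_i),\qquad a_i'=a_i+2\eta(x_i).$$

By (9), $0\le a_i\le a_i'\le\lambda/3$. If $x_j\ge2x_i$, then $m_j\le m_i-1$ and $\eta(2^mx_j)\le\eta(2^{m+1}x_i)$. Thus

$$x_j\ge2x_i\quad\Longrightarrow\quad a_j\ge a_i'.\tag{10}$$

We shall verify the hypothesis of (8) for

$$b_i=\begin{cases}T,&i\in\Omega\setminus W,\\ x_i,&i\in V,\\ -a_i\varphi(x_i),&i\in W\setminus V.\end{cases}$$

If $i\notin W$, no neighbour of $i$ lies in $V$. If $i\in V$, all its neighbours lie in $W\setminus V$. In both cases $b_j\le b_i$ for $j\sim i$, and $b_i\ge x_i$. Hence $(Lb)_i\ge0$ and $\ell_i(b_i)>0$.

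Now let $i\in W\setminus V$. Write $p=\varphi(x_i)$, $F_i=F(x)_i$, and

$$H=\{j\sim i:x_j\ge\max\{z_i,2x_i\}\}\subseteq W\setminus V.$$

At least one neighbour satisfies $x_j\le x_i$. Every other neighbour outside $H$ satisfies $x_j-x_i\le\lambda F_i^++x_i$. Since $\sum_{j\sim i}(x_j-x_i)=p+F_i$ and $(q-1)\lambda\le1$, we obtain

$$\sum_{j\in H}(x_j-x_i)\ge p+F_i-(q-1)(\lambda F_i^++x_i)\ge p-F_i^--(q-1)x_i.$$

For $j\in H$, fact (i) gives $\varphi(x_j)\ge\ell_i(x_j)\ge\sigma_i(x_j-x_i)$. Using (7), we get

$$\sum_{j\in H}\varphi(x_j)\ge\sigma_i\big(p-(q-1)x_i\big)-\frac p\lambda.\tag{11}$$

Every neighbour of $i$ has $b_j\le x_i$, and by (10) those in $H$ have $b_j\le-a_i'\varphi(x_j)$. In view of (11) and $(a_i'-a_i)p=2x_i$,

$$\begin{aligned}(Lb)_i+\ell_i(b_i)&\ge-qa_ip-qx_i+a_i'\sum_{j\in H}\varphi(x_j)+p-\sigma_i(a_ip+x_i)\\&\ge p\Big(1-qa_i'-\frac{a_i'}\lambda\Big)+\sigma_ix_i\big(1-(q-1)a_i'\big).\end{aligned}$$

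Both terms are nonnegative, because $a_i'\le\lambda/3$ and $q\lambda\le2$.

Hence $y=S(x)\le b$. If $y_i>T$, then $i\in V$, and so $y_j\le0$ for all $j\sim i$. The set $V$ formed with $y$ in place of $x$ is therefore empty. Applying the same bound to $y$ gives $S(y)\le T$. $\square$

Large negative components are harder to remove. If $z_i$ is large and positive, then $\sigma_i$ is large and the $i$th component hardly moves. We therefore keep track of the points where $z_i>0$.

In the next three lemmas we assume

$$0\le\lambda\le1,\qquad hf'(0)\le1,\qquad x^0\le0.\tag{12}$$

Then all $x^n\le0$ by Lemma 2.2(a), and $\kappa:=\varphi'(0)\le h\le1/2$. Put

$$v^n=-x^n,\qquad u^n=Lv^n,\qquad P_n=\{i\in\Omega:z_i^n>0\},$$

so that

$$z_i^n=-v_i^n+\lambda\big(u_i^n-\varphi(x_i^n)\big).\tag{13}$$

**LEMMA 2.4.** *Assume* (12). *If $i\in P_n$, then $\lambda u_i^n>v_i^n\ge0$. If $i\notin P_n$, then*

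$$\sigma_i^n\le\kappa,\qquad u_i^{n+1}\ge-\sigma_i^nv_i^{n+1},\qquad z_i^{n+1}\le-\tfrac12v_i^{n+1}.$$

*In particular, $P_{n+1}\subseteq P_n$.*

*Proof.* The first assertion follows from (13). If $i\notin P_n$, then $x_i^n,z_i^n\le0$, so $\sigma_i^n\le\kappa$ and $0<\ell_i^n(0)\le\varphi(0)$. Since $u_i^{n+1}=\ell_i^n(0)-\sigma_i^nv_i^{n+1}$, we obtain the lower bound for $u_i^{n+1}$, and also

$$u_i^{n+1}-\varphi(x_i^{n+1})\le\varphi(0)-\varphi(x_i^{n+1})\le\kappa v_i^{n+1}.$$

Insert this in (13) and use $\lambda\kappa\le1/2$. $\square$

**LEMMA 2.5.** *Assume* (12) *and $\lambda\le\lambda^\star$. Then $\|x^{2N+3}\|\le C$, where $C$ does not depend on $x^0$.*

*Proof.* The $N+1$ inclusions $P_0\supseteq P_2\supseteq\dots\supseteq P_{2N+2}$ cannot all be strict. Hence $P_n=P_{n+1}=P_{n+2}=:P$ for some $n\le2N$.

Lemma 2.4 gives $u_i^{n+1}+\kappa v_i^{n+1}\ge0$, both for $i\in P$ and for $i\notin P$. It follows that $v_j^{n+1}\le(q+1)v_i^{n+1}$ for $j\sim i$. As $\Omega$ is connected,

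$$\|v^{n+1}\|\le C_1v_i^{n+1}\quad(i\in\Omega),\qquad C_1=(q+1)^N.$$

By Lemma 2.2(a), we then have $v_i^{n+2}\le C_1v_i^{n+1}+f(0)/8$.

Let $i\notin P$ and $s=v_i^{n+1}/2$. By Lemma 2.4, both $x_i^{n+1}$ and $z_i^{n+1}$ are at most $-s$. Convexity yields

$$\sigma_i^{n+1}v_i^{n+1}\le2s\varphi'(-s)\le2\varphi(0).$$

Therefore

$$u_i^{n+2}\ge-\sigma_i^{n+1}v_i^{n+2}\ge-C_2,\qquad C_2=2C_1\varphi(0)+\kappa f(0)/8.$$

On $P$ we have $u^{n+2}>0$. Since $v^{n+2}=Gu^{n+2}$, we obtain for $i\in P$

$$v_i^{n+2}\ge G_{ii}u_i^{n+2}-C_3\ge\lambda u_i^{n+2}-C_3,\qquad C_3=C_2k^2/8.$$

By (13), $z_i^{n+2}\le C_3$ on $P$, and this bound is trivial off $P$. Hence $\ell_i^{n+2}(0)\le\ell_i^{n+2}(C_3)\le\varphi(C_3)$ for all $i$. Now (5) gives $\|x^{n+3}\|\le f(C_3)/8$, and by Lemma 2.2(a) we may take $C=(f(C_3)+f(0))/8$. $\square$

**LEMMA 2.6.** *Under* (12), *the sequence $\{x^n\}$ converges to $x^\star$.*

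*Proof.* The sequence is bounded by Lemma 2.2(a). Let $\underline x$ and $\overline x$ be its componentwise lower and upper limits, and put $r=\overline x-\underline x\ge0$.

The sets $P_n$ are eventually equal to a set $P$. For $i\notin P$ and large $n$, both slopes in (6) lie in $[0,\kappa]$, so $|F(x^{n+1})_i|\le\kappa|x_i^{n+1}-x_i^n|$. For $i\in P$ we have $z_i^n>0$. In either case,

$$\liminf_{n\to\infty}z_i^n\ge\underline x_i-\kappa r_i.\tag{14}$$

Fix $i$. Choose a subsequence along which $x_i^{n+1}\to\overline x_i$ and $x^n$ tends to a point $x$. With the notation of Definition 2.1 at $x$, we have $y\le\overline x$, $y_i=\overline x_i$ and $\underline x_i\le x_i\le\overline x_i$. Thus

$$(L\overline x)_i\le(Ly)_i=-\ell_i(\overline x_i)\le-\varphi(x_i)\le-\varphi(\underline x_i).$$

Choosing instead a subsequence with $x_i^{n+1}\to\underline x_i$, we get $(L\underline x)_i\ge-\ell_i(\underline x_i)$ at the corresponding limit point $x$. If $z_i\ge\underline x_i$, then $\ell_i(\underline x_i)\le\varphi(\underline x_i)$ by (i). Otherwise $\sigma_i\le\kappa$, and (14) gives

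$$\ell_i(\underline x_i)=\varphi(z_i)+\sigma_i(\underline x_i-z_i)\le\varphi(\underline x_i)+\kappa^2r_i.$$

Subtracting, we find $Lr\le\kappa^2r\le h^2r$. By (iii), $\|r\|\le\|r\|/8$, so $r=0$. The limit of $\{x^n\}$ is a fixed point of $S$, and hence equals $x^\star$. $\square$

The last lemma shows that above the threshold a single component can delay the iteration.

**LEMMA 2.7.** *Let $G_{cc}=\lambda^\star$, $\delta=\lambda-\lambda^\star>0$, $\delta t\ge f(0)/2$, and $b=tG\mathbf e_c+\varphi(0)G\mathbf 1$. If $-b\le x^0\le0$ and $x_c^0=-b_c$, then*

$$\|x^n\|\ge\frac t{2q}\qquad\text{for}\qquad0\le n\le\frac{\delta\,\big(\varphi(\delta t/2)-\varphi(0)\big)}{4q^2\lambda^3t}.\tag{15}$$

*Proof.* By Lemma 2.2(a), $-b\le x^n\le0$ for all $n$. Also, $t/q\le b_c\le\lambda^\star t+\delta t/4$. Put $\rho_n=b_c+x_c^n$ and $D=\varphi(\delta t/2)-\varphi(0)$. We may assume $D>0$.

Suppose that $\rho_n\le\delta t/(4q\lambda)$. Since $b+x^n\ge0$,

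$$F(x^n)_c=(Lb)_c-\big(L(b+x^n)\big)_c-\varphi(x_c^n)\ge t-q\rho_n.$$

Hence $z_c^n\ge-b_c+\lambda(t-q\rho_n)\ge\delta t/2$, and

$$\sigma_c^n\ge[-b_c,\delta t/2;\varphi]\ge D/(\lambda t).$$

On the other hand,

$$\sigma_c^n(\rho_{n+1}-\rho_n)=-(Lx^{n+1})_c-\varphi(x_c^n)\le qb_c\le q\lambda t.$$

Thus $\rho_{n+1}-\rho_n\le q\lambda^2t^2/D$. As $\rho_0=0$, induction gives $\rho_n\le\delta t/(4q\lambda)\le t/(4q)$ throughout the stated range. Finally, $\|x^n\|\ge b_c-\rho_n\ge t/(2q)$. $\square$

We can now prove the main theorem.

**THEOREM 2.8.** *Assume* (2) *and $hf'(0)\le1$. If $0\le\lambda\le1$, then (SM) converges to $x^\star$ from every starting point. Moreover, for $\lambda\in\mathbb R$ the following are equivalent:*

(A) $\displaystyle\lim_{n\to\infty}\ \sup_{x\in\mathcal X}\|S^n(x)-x^\star\|=0$;

(B) *the set $S^n(\mathcal X)$ is bounded for some $n$;*

(C) $0<\lambda\le\lambda^\star$.

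*Proof.* The first assertion follows from Lemmas 2.2(c) and 2.6. Clearly (A) implies (B).

Assume (C). By (iv) and Lemmas 2.3, 2.2(c) and 2.5, some $S^m(\mathcal X)$ lies in a compact set $K$. Since $\sigma-\tau\to0$ as $x\to x^\star$, identity (5) gives an open ball $U$ centred at $x^\star$ on which

$$\|S(x)-x^\star\|\le\tfrac12\|x-x^\star\|.$$

The open sets $\{x:S^n(x)\in U\}$ increase with $n$. By the first assertion they cover $\mathcal X$, so one of them contains $K$. This proves (A).

It remains to show that (B) fails when (C) fails. If $\lambda>\lambda^\star$, apply Lemma 2.7 with $x^0=-b$ and let $t\to\infty$. By (2), the upper limit for $n$ in (15) tends to infinity. Hence every $S^n(\mathcal X)$ is unbounded.

Let $\lambda\le0$. If $F(x)\le0$, then $y\le x\le z$ by (5), and $F(y)\le0$ by (6) and (i). So the set $\{F\le0\}$ is invariant. It contains $t\mathbf 1$ for all $t\ge0$.

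Given $M\ge0$, choose $M'\ge M+1$ with $\varphi'(M')\ge qM+\varphi(M+1)$. If $F(x)\le0$ and $x\ge M'$, then

$$\ell_i(M)=\ell_i(M+1)-\sigma_i\le\varphi(M+1)-\varphi'(M')\le-qM,$$

and the reversed form of (8) gives $S(x)\ge M$. By induction on $n$, all components of $S^n(t\mathbf 1)$ tend to infinity with $t$. Again (B) fails. $\square$

**REMARK 2.9.** (a) The linear part $I-\lambda L$ of $g$ is order preserving for $0\le\lambda\le1/q$, and for no larger $\lambda$. For $d=1$ and small $h$, the range (C) is almost twice as long. The map $g$ itself is not order preserving on $\mathcal X$ for any $\lambda>0$. Its overshoot at large components keeps the slopes in (7) small, and this is what makes the steps long.

(b) The mesh condition cannot simply be omitted. Take $d=1$, $k=2$, $\lambda=1/4<\lambda^\star$, and $\varphi(t)=\kappa e^t$ with $\kappa$ large, so that $x^\star<-1$. For $x\in[-1,0]$ we have $F(x)\le-\varphi(x)/2$. Then $\sigma\le8$ by (7), and $S(x)\le-\kappa/30$ by (5). For $x\le-\kappa/30$ we have $z\le x/2$, so

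$$0\le-S(x)\le\ell(0)\le\kappa e^{x/2}(1+|x|)\le1.$$

An orbit starting in $[-1,0]$ thus returns there at every second step and does not converge.

## 3. EXAMPLE

In this section $f(t)=e^t$, so the hypotheses of Theorem 2.8 hold on every mesh. Since $x^\star=-G\varphi(x^\star)$, we have $-1/8\le x^\star\le0$.

Fix $\varepsilon\in(0,1)$. Let $\nu(R)$ be the least $n$ such that $\|x^m-x^\star\|\le\varepsilon$ for all $m\ge n$ and all $\|x^0\|\le R$. We write $\nu(\infty)$ when all starting points are allowed.

**LEMMA 3.1.** *Let $f(t)=e^t$ and $0\le q\lambda\le2$.*

(a) *If $M\ge0$ and $x\le M$, then $S(x)\le(M-1)^+$.*

(b) *If $x^0\le0$ and $z^0\le0$, then $\|x^{j+1}-x^\star\|\le4\cdot32^{-2^j}$ for $j\ge0$.*

*Proof.* (a) We have $s:=z_i-x_i\le2(M-x_i)$. Also $s/(e^s-1)\ge1-s/2$, where the quotient is $1$ at $s=0$. The zero of $\ell_i$ is therefore

$$x_i-\frac s{e^s-1}\le x_i-1+\frac s2\le M-1,$$

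and (8) applies.

(b) By Lemma 2.4, all $x^n$ and $z^n$ are nonpositive. By (5), $-1/8\le x^1\le0$, so $\|x^1-x^\star\|\le1/8$. Furthermore,

$$|\sigma_i^n-\tau_i^n|\le\tfrac12h^2|z_i^n-x_i^\star|,\qquad z^n-x^\star=\big(I-\lambda(L+\operatorname{diag}\tau^n)\big)(x^n-x^\star).$$

The last matrix has norm at most $4$. Now (5) and (iii) give $\|x^{n+1}-x^\star\|\le\frac14\|x^n-x^\star\|^2$, and the estimate follows. $\square$

**THEOREM 3.2.** *Let $f(t)=e^t$, and fix $d$, $k$, $\lambda$ and $\varepsilon$. As $R\to\infty$,*

$$\begin{aligned}\nu(R)&=O(1)&&\text{if }0<\lambda\le\lambda^\star,\\ \nu(R)&=R+O(1)&&\text{if }\lambda=0,\\ \ln\ln\nu(R)&=R+O(1)&&\text{if }\lambda<0\text{ or }\lambda>\lambda^\star.\end{aligned}$$

*Proof.* The first line follows from Theorem 2.8.

Let $\lambda=0$. Lemma 3.1 gives $\nu(R)\le\lceil R\rceil+O(1)$. Put $\omega(M)=qk^2Me^{-M}$, which decreases for $M\ge1$. If $x\ge M\ge1$ and $t=M-1-\omega(M)$, then

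$$\ell_i(t)=h^2e^{x_i}(1+t-x_i)\le-qM,$$

so $S(x)\ge t$. Choose $M_0\ge2$ with $\sum_{j\ge0}\omega(M_0+j)\le1/2$. For $x^0=R\mathbf 1$, induction gives

$$x^n\ge R-n-\tfrac12\qquad(0\le n\le R-M_0).\tag{16}$$

This proves the second line.

For the third line, $C$ and $\gamma$ denote positive constants independent of $R$, which may change from one occurrence to the next. Let $R$ be large.

If $\|x^0\|\le R$, Lemma 2.2(a) gives $-R-e^R/8\le x^n\le R$. Hence $\|z^n\|\le Ce^R$ and $\sigma_i^n\le\Sigma:=\exp(Ce^R)$. By Lemma 2.2(b), $x^n\le0$ for $n\ge Rk^2\Sigma$. From then on $0\le\tau_i^n\le h^2$. The positive vector $p=h^2G\mathbf 1$ satisfies $Lp\ge8h^2p$, so

$$|\sigma_i^n-\tau_i^n|\,p_i\le(\sigma_i^n+h^2)p_i\le\frac{\Sigma+h^2}{\Sigma+8h^2}\big((Lp)_i+\sigma_i^np_i\big).$$

By (5), each step multiplies $\max_i|x_i^n-x_i^\star|/p_i$ by at most this fraction. Therefore $\nu(R)\le\exp(Ce^R)$.

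For the lower bound with $\lambda<0$, take $x^0=R\mathbf 1$. As long as $R-1\le x^n\le R$, we have $\gamma e^R\le-F(x^n)\le Ce^R$. Hence $z^n\ge\gamma e^R$ and $\sigma^n\ge\exp(\gamma e^R)$. Since $A\mathbf 1\ge\min_i\sigma_i$, identity (5) gives

$$\|x^{n+1}-x^n\|\le Ce^R\exp(-\gamma e^R).$$

So the iterates need at least $\exp(\gamma e^R)$ steps to leave this order interval.

For $\lambda>\lambda^\star=G_{cc}$, take $x^0=R\mathbf e_c$. Then $F(x^0)_c\le-\varphi(R)$, so $\sigma_c^0\le1/\lambda$ by (7). Thus $\ell_c^0(0)\ge h^2e^R-R/\lambda>0$, while $\ell_i^0(0)=h^2$ for $i\ne c$. By (5), the vector $v=-x^1$ satisfies

$$v\ge0,\qquad v_c\ge\frac{\lambda h^2e^R-R}{q\lambda+1},\qquad(Lv)_i\le h^2\quad(i\ne c).\tag{17}$$

In Lemma 2.7 choose $t$ so that $b_c=v_c$. Then $t\ge\gamma e^R$. Since $L(b-v)\ge0$ on $\Omega\setminus\{c\}$, fact (ii) gives $v\le b$. The lemma applies to the orbit of $x^1$ and yields $\nu(R)\ge\exp(\gamma e^R)$. $\square$

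For the two-point problem we can also determine how the uniform count depends on the mesh.

**THEOREM 3.3.** *Let $d=1$ and $f(t)=e^t$, and fix $\lambda\in(0,1)$ and $\varepsilon\in(0,1)$. Then*

$$\nu(\infty)=2\ln k+O(\ln\ln k)\qquad(k\to\infty).$$

*Proof.* Let $k$ be large. Then $T=2\ln k+2\ln\ln k$ satisfies (9). By Lemmas 2.3 and 3.1(a), every orbit is nonpositive after $2+\lceil T\rceil$ steps. Renumber it so that $x^0\le0$, and fix an integer $k_0$ with $1-1/k_0>\lambda$. By Lemma 3.1(b), the upper bound follows once we show that $P_{k_0}$ is empty.

Let $L_0$ be the matrix $L$ for $k=k_0$. For small $h$, all diagonal entries of $(L_0+h^2I)^{-1}$ exceed $\lambda$. Suppose $i\in P_{k_0}$, and let $Q\subseteq\Omega$ consist of $k_0-1$ consecutive points including $i$. For some $n<k_0$ we have $P_n\cap Q=P_{n+1}\cap Q$. By Lemma 2.4, $u^{n+1}+h^2v^{n+1}\ge0$ on $Q$. Since $v^{n+1}\ge0$ everywhere,

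$$(L_0+h^2I)\,v^{n+1}|_Q\ge u_i^{n+1}\mathbf e_i.$$

As $u_i^{n+1}>0$, this gives $v_i^{n+1}\ge\lambda u_i^{n+1}$, which contradicts $i\in P_{n+1}$.

For the lower bound put $M=2\ln k-3\ln\ln k$, so that $h^2e^M\le8/M^3$. Define

$$\Psi(s)=\begin{cases}M^2s^2,&|s|\le1/M,\\2M|s|-1,&|s|>1/M,\end{cases}\qquad\psi_i=M-1-\Psi\big(ih-\tfrac12\big).$$

Then $\psi_0=\psi_k=0$, $0\le\psi\le M$ and $0\le L\psi\le2M^2h^2$. Moreover, $\psi_i\ge M-3$ wherever $(L\psi)_i\ne0$, and such points exist.

Take $x^0=\psi$. We claim that, for $0\le n\le M-4\ln M$,

$$\psi-n(1+3/M)\le x^n\le M,\qquad\|F(x^n)\|\le1/M.\tag{18}$$

This holds for $n=0$. Assume it for $n$, with $n+1$ still in the stated range, and put $b=\psi-(n+1)(1+3/M)\mathbf 1$. Since $\|z^n-x^n\|\le1/M$,

$$e^{-1/M}\varphi(x_i^n)\le\sigma_i^n\le h^2e^{M+1}.$$

Consequently

$$\ell_i^n(b_i)\le\varphi(x_i^n)\big(1-e^{-1/M}(1+3/M)\big)\le-\varphi(x_i^n)/M.$$

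Where $(L\psi)_i\ne0$, we have $x_i^n\ge4\ln M-6$, so $\varphi(x_i^n)/M\ge e^{-6}M^3h^2\ge(L\psi)_i$. As $Lb\le L\psi$, the reversed form of (8) gives $x^{n+1}\ge b\ge-M$. Lemma 2.2(a) gives $x^{n+1}\le M$, and (6) gives

$$\|F(x^{n+1})\|\le2Mh^2e^{M+1}\le1/M.$$

This proves (18). At $n=\lfloor M-4\ln M\rfloor$ some component of $x^n$ still exceeds $1$. Hence $\nu(\infty)\ge M-4\ln M$. $\square$

**EXAMPLE 3.4** ([2, Example 3.1]). Consider $w''=e^w$, $w(0)=w(1)=0$, with $k=12$. Here $\lambda^\star=11/12$. For $\varepsilon=10^{-20}$ the preceding estimates give the following bounds.

**Comparison of the worst iteration counts of (SM) and (NM)**

| Method | $\nu(100)$ | $\nu(\infty)$ |
|---|---|---|
| (SM), $\lambda=1/2$ | at most $17$ | at most $17$ |
| (NM) | between $91$ and $105$ | $\infty$ |
| (SM), $\lambda=1$ | finite, but above $10^{10^{39}}$ | $\infty$ |

For $\lambda=1/2$, condition (9) holds with $T=10$. Hence $x^2\le10$ and $x^{12}\le0$. Since $I-L/2$ has nonnegative entries, also $z^{12}\le0$. Lemma 3.1(b) with $j=4$ then gives $\|x^{17}-x^\star\|\le2^{-78}$.

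For (NM), the upper bound comes from Lemma 3.1, and the lower bound from (16) with $M_0=10$.

For $\lambda=1$, estimate (17) gives $t\ge6\cdot10^{40}$. The upper limit in (15) is $(e^{t/24}-1)/(27648\,t)$, which exceeds $10^{10^{39}}$.

**REMARK 3.5.** (a) The last row does not conflict with the table in [2], whose starting point is close to $x^\star$.

(b) All counts refer to exact arithmetic. Even for $0<\lambda\le\lambda^\star$, the first iterates may have very large negative components, and we make no claim about rounding errors.

## CONCLUSION

For the difference equations (1), under (2) and $hf'(0)\le1$, Steffensen's method converges uniformly over all starting points exactly when $0<\lambda\le\min_i(L^{-1})_{ii}$. In this range it can save arbitrarily many iterations over Newton's method.

For the exponential nonlinearity on a fixed mesh, the worst iteration count is bounded, linear or doubly exponential in the size of the starting point, according to the value of $\lambda$. For the two-point problem $w''=e^w$, with fixed accuracy and fixed $0<\lambda<1$, the worst count over all starting points is $2\ln k+O(\ln\ln k)$.
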